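# Optimal Bounds for Boolean Expressions by Dissociation with Floors and Ceilings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dissociation bounds the probability of a Boolean expression by replacing a repeated variable with independent copies. Gatterbauer and Suciu determined the best probabilities for the copies when nothing is known about the rest of the expression. We determine all valid upper bounds when the events accompanying the variable have a known *floor* on their conditional probabilities, and all valid lower bounds when they have a known *ceiling*, for disjunctions and dually for conjunctions. The earlier theorem is the case of floor 0 and ceiling 1. Ceilings can be read off monotone expressions, and they give strictly better bounds from the same dissociated expression. For bipartite DNFs, one read-once evaluation yields a number $L$ with $L\le \mathbf P[\phi]\le-\ln(1-L)$. The earlier lower bounds can lose an unbounded factor on this class, however their parameters are chosen.

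**Highlights.** • The known upper and lower bounds are the two ends of one family of optimal bounds. • Every optimal oblivious lower bound can be strictly improved on every irredundant monotone DNF. • Read-once dissociations achieve constant-factor guarantees for DNFs of bounded width.

## 1. Introduction

A line of work in probabilistic inference makes a hard expression tractable by splitting its variables. Gatterbauer and Suciu [1] bound $A_0\vee xA_1\vee\dots\vee xA_n$ by *dissociation*, i.e. by replacing $x$, of probability $p$, with independent copies of probabilities $p_i$. They obtain an upper bound if all $p_i\ge p$, and a lower bound if $\prod_i(1-p_i)\ge1-p$. Their journal paper [2, Th. 4.8] shows that these conditions characterize the *oblivious* bounds, i.e. those that ignore all other probabilities. Chou et al. [3] carry oblivious bounds over to weighted model counting. Van den Heuvel et al. [4, 5] improve the lower bounds by *scaled dissociation*, i.e. by searching the oblivious region for the point that best suits a given instance. Choi and Darwiche [6] leave this region by *compensation*, i.e. by giving a copy a conditional probability. As discussed in [2, Sect. 1], compensation carries no general guarantee of being a bound.

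In this paper, we leave the oblivious region and keep the guarantee. We use one number per event $A_i$, which limits its conditional probability from below or from above, and we characterize the resulting bounds exactly (see Fig. 1 for the symmetric case). In logarithmic coordinates the lower bounds form a polymatroid, whose maximal vertices are compensations. We then derive approximation guarantees that the oblivious rule cannot achieve, even with dissociations of any fixed treewidth.

Two of our steps have classical origins. Applying Harris's inequality after conditioning on a term is the idea of Boppana and Spencer [7] in their proof of a Janson-type inequality. Comparing measures through one-coordinate conditional probabilities goes back at least to Holley [8]. That comparison does not suffice here, because we must condition on some $A_i$ being true, and Broman et al. [9] show that such conditioning can destroy stochastic order. Our guarantees concern what one dissociation can achieve. We make no comparison with other methods, such as weighted mini-buckets [10] or approximation schemes for DNFs [11, 12].

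Sections 2 and 3 fix notation and definitions, and Sect. 4 states the results. Section 5 handles two copies directly, Sect. 6 gives numerical examples, and the appendices contain the remaining proofs.

## 2. Notational and Mathematical Background

We write $[n]=\{1,\dots,n\}$, $\bar A=\neg A$ and $I+i=I\cup\{i\}$. Inequalities between vectors hold in every coordinate. Distinct Boolean variables are independent. An expression is *monotone* if it has no negations. A *term* is a conjunction of variables, which we identify with its set of variables. A monotone DNF is *irredundant* if no term contains another.

For $\mathbf q\in[0,1]^n$, the symbol $\mathbf P_{\mathbf q}$ refers to auxiliary variables $y_1,\dots,y_n$ with probabilities $q_i$. We put
$$Y_S=\bigvee_{i\in S}y_i,\qquad Q_S(\mathbf q)=\prod_{i\in S}(1-q_i),\qquad \mu_{\mathbf q}(I)=\prod_{i\in I}q_i\prod_{i\notin I}(1-q_i).$$

We use two published results.

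*Harris's inequality* [13]. If $f,g$ are both increasing or both decreasing functions of independent Boolean variables, then $\mathbf E[fg]\ge\mathbf E[f]\,\mathbf E[g]$. The inequality reverses if one is increasing and the other decreasing.

*Edmonds's theorem* [14]. Let $\rho$ be a function on the subsets of $[n]$ with $\rho(\emptyset)=0$, whose increments $\rho(S+i)-\rho(S)$ are nonnegative and nonincreasing in $S$. Consider the *polymatroid*
$$\Big\{\mathbf w\ge0:\ \sum_{i\in S}w_i\le\rho(S)\text{ for all }S\Big\}.$$
Each of its points lies below a maximal point, and the maximal points are those with $\sum_iw_i=\rho([n])$. They are the convex combinations of the *greedy points*. The greedy point of an ordering of $[n]$ has $w_i=\rho(S_i+i)-\rho(S_i)$, where $S_i$ is the set of predecessors of $i$.

## 3. Dissociation with Floors and Ceilings

This section defines the information that our bounds may use. Let $x$ have probability $p\in(0,1)$. A *context* is a tuple of events $A_0,\dots,A_n$, arbitrarily correlated with each other but jointly independent of $x$.

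**Definition 3.1** (Dissociation [1]). *The dissociation of $\phi_d=A_0\vee xA_1\vee\dots\vee xA_n$ is*
$$\phi_d'=A_0\vee x_1A_1\vee\dots\vee x_nA_n,$$
*where the $x_i$ are new independent variables. Their probabilities $(p_1,\dots,p_n)$ form the assignment.*

For nonempty $I\subseteq[n]$, let $\nu(I)$ be the probability that $A_0$ is false and that, among $A_1,\dots,A_n$, exactly those indexed by $I$ are true. Put $H(I)=1-\prod_{i\in I}(1-p_i)$. Conditioning on the context gives
$$\mathbf P[\phi_d']-\mathbf P[\phi_d]=\sum_{I\ne\emptyset}\nu(I)\,\big(H(I)-p\big).\tag{1}$$

**Definition 3.2** (Floor and ceiling). *A context has floor $\boldsymbol\ell\in[0,1)^n$ if the left inequality below holds for all nonempty $I$ and all $i\notin I$. It has ceiling $\mathbf u\in(0,1]^n$ if the right one does:*
$$\ell_i\big(\nu(I)+\nu(I+i)\big)\le\nu(I+i)\le u_i\big(\nu(I)+\nu(I+i)\big).$$

Thus $\ell_i$ and $u_i$ limit the probability of $A_i$, given $\bar A_0$ and the values of the other events, at least one of which is true. Every context has floor $\mathbf 0$ and ceiling $\mathbf 1$. For monotone expressions, a ceiling can be computed without evaluating $A_0$.

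**Lemma 3.3** (Computing ceilings). *Let $A_0,\dots,A_n$ be monotone. Call a variable of $A_i$ private if it occurs in no other $A_j$ with $j\ge1$. Let $u_i>0$ be the probability of $A_i$ after its non-private variables are set to true. Then $\mathbf u$ is a ceiling. In particular, $u_i=\mathbf P[A_i]$ gives a ceiling if $A_1,\dots,A_n$ have pairwise disjoint variables, whatever they share with $A_0$.*

*Proof.* Fix $i$ and condition on all variables that are not private to $A_i$. This determines every $A_j$ with $j\notin\{0,i\}$. In the conditional space, Harris's inequality gives $\mathbf P[A_i\bar A_0]\le\mathbf P[A_i]\mathbf P[\bar A_0]\le u_i\mathbf P[\bar A_0]$. Now average over the valuations in which the true events among these $A_j$ are those indexed by $I$. □

**Example 3.4** (Ceiling). Take $\phi_d=y_1z\vee xy_1\vee xy_2$ with all probabilities $\frac12$, so that $\mathbf P[\phi_d]=0.5$. The symmetric oblivious lower bound uses $p_i\approx0.293$ and gives $0.422$. Lemma 3.3 provides the ceiling $(\frac12,\frac12)$. Theorem 4.1 then permits $p_i\approx0.419$, which gives $0.490$.

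**Definition 3.5** (Optimal bound). *An assignment is a lower bound for a class of contexts if $\mathbf P[\phi_d']\le\mathbf P[\phi_d]$ throughout the class. It is optimal if raising any $p_i$ destroys this property. Upper bounds are treated symmetrically. Bounds for the class of all contexts are called oblivious.*

**Definition 3.6** (Balanced assignment). *An assignment is balanced at $\mathbf q\in(0,1]^n$ if*
$$\prod_{i\in S}(1-p_iq_i)\ \ge\ 1-p+p\,Q_S(\mathbf q)\qquad\text{for all }S\subseteq[n],\tag{2}$$
*and equality holds for $S=[n]$.*

The singleton cases of (2) say that $p_i\le p$.

## 4. Optimal Bounds for Dissociated Expressions

We first give the characterization and then the guarantees.

**Theorem 4.1** (Disjunctive Dissociation).

*(a) An assignment is an upper bound for the contexts with floor $\boldsymbol\ell$ iff, for all $k\in[n]$ and $S\subseteq[n]$,*
$$(1-p_k)\prod_{i\ne k}(1-p_i\ell_i)\le1-p,\tag{3}$$
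$$\prod_{i\in[n]}(1-p_i\ell_i)-Q_S(\boldsymbol\ell)\prod_{i\notin S}(1-p_i\ell_i)\le(1-p)\big(1-Q_S(\boldsymbol\ell)\big).\tag{4}$$

*(b) It is a lower bound for the contexts with ceiling $\mathbf u$ iff the inequalities (2) hold with $\mathbf q=\mathbf u$.*

*(c) The optimal lower bounds in (b) are exactly the assignments balanced at $\mathbf u$, and every lower bound lies below one of them. In the coordinates $w_i=-\ln(1-p_iu_i)$, they are the convex combinations of the assignments*
$$p_i=\frac{p\,Q_{S_i}(\mathbf u)}{1-p+p\,Q_{S_i}(\mathbf u)},\tag{5}$$
*where $S_i$ is the set of predecessors of $i$ in an ordering of $[n]$.*

*(d) Consider the contexts that have both floor $\boldsymbol\ell$ and ceiling $\mathbf u$, where $\mathbf 0<\boldsymbol\ell\le\mathbf u$. Every assignment balanced at $\boldsymbol\ell$ is an optimal upper bound, and every assignment balanced at $\mathbf u$ is an optimal lower bound. Let $\pi(\mathbf q)$ be the unique $s\in(0,1)$ with*
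$$\prod_i(1-sq_i)=1-p+p\,Q_{[n]}(\mathbf q).$$
*The symmetric assignment $p_i=\pi(\mathbf q)$ is balanced at $\mathbf q$. A symmetric assignment $p_i=s$ is an upper bound iff $s\ge\pi(\boldsymbol\ell)$, and a lower bound iff $s\le\pi(\mathbf u)$.*

*(e) Let $n\ge2$. If $\boldsymbol\ell>\mathbf 0$, no oblivious upper bound is optimal in (a). If $\mathbf u<\mathbf 1$, no oblivious lower bound is optimal in (b).*

For $\boldsymbol\ell=\mathbf 0$, part (a) reads $p_k\ge p$. For $\mathbf u=\mathbf 1$, part (b) reads $\prod_i(1-p_i)\ge1-p$. These are the conditions of [1, Th. 4.1] and [2, Th. 4.8]. When a floor and a ceiling are known together, part (d) gives all symmetric bounds and a family of optimal ones. We do not describe all asymmetric bounds for that smaller class.

**Theorem 4.2** (Conjunctive Dissociation). *Let*
$$\phi_c=A_0\wedge\bigwedge_i(x\vee A_i),\qquad\phi_c'=A_0\wedge\bigwedge_i(x_i\vee A_i),$$
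*and let floors and ceilings refer to $(\bar A_0,\dots,\bar A_n)$. Then Theorem 4.1 holds with $p,p_i$ replaced by $1-p,1-p_i$, and with upper and lower bounds exchanged. In particular, an assignment is an upper bound for ceiling $\mathbf u$ iff*
$$\prod_{i\in S}\big(1-(1-p_i)u_i\big)\ge p+(1-p)\,Q_S(\mathbf u)\qquad\text{for all }S\subseteq[n].$$

| | Disjunctive dissociation | Conjunctive dissociation |
|---|---|---|
| $\mathbf P[\phi']\ge\mathbf P[\phi]$ | $p_i=\sigma(p,\ell)$ | $p_i=1-\sigma(1-p,u)$ |
| $\mathbf P[\phi']\le\mathbf P[\phi]$ | $p_i=\sigma(p,u)$ | $p_i=1-\sigma(1-p,\ell)$ |

Figure 1: Optimal symmetric assignments for a common floor $\ell$ and ceiling $u$, where $\sigma(p,q)=\big(1-\sqrt[n]{1-p+p(1-q)^n}\big)/q$. The four entries of [1, Fig. 1] result from $\ell\to0$ and $u=1$.

Lemma 3.3 gives only $u_i=1$ if $A_i$ has no private variable. Splitting off one copy at a time removes this limitation.

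**Theorem 4.3** (Monotone DNFs). *Let $\phi$ be an irredundant monotone DNF with nonempty terms and with all probabilities in $(0,1)$.*

*(a) Let $x$ occur in the terms $xA_1,\dots,xA_n$, where $n\ge2$. Take any optimal oblivious lower bound $(p_i)$, numbered so that $p_1>0$. Put $t_0=0$ and*
$$t_i=1-\prod_{j\le i}(1-p_j),\qquad a_i=1-\prod_{j<i}\big(1-\mathbf P[A_j\setminus A_i]\big),\qquad p_i^*=\frac{t_i-a_it_{i-1}}{1-a_it_{i-1}}.$$
*Then $p_1^*=p_1$ and $p_i^*>p_i$ for all $i\ge2$, and $(p_i^*)$ gives a strictly larger lower bound on $\mathbf P[\phi]$.*

*(b) Suppose that every term has at most $k$ variables, and let $\phi'$ give every occurrence its own copy. With polynomially many arithmetic operations, one can find probabilities for the copies such that*
$$\mathbf P[\phi']\le\mathbf P[\phi]\le(k2^{k+1}+1)\,\mathbf P[\phi'].$$

A sharper guarantee holds for the lineage of the query $R(X),S(X,Y),T(Y)$, whose probability is #P-hard to compute [15]. The lineage and its read-once dissociation are
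$$\phi=\bigvee_{(i,j)\in E}x_iz_{ij}y_j,\qquad\phi'=\bigvee_jy_j\Big(\bigvee_{i:(i,j)\in E}x_{ij}z_{ij}\Big).\tag{6}$$
Here the original variables $x_i,y_j,z_{ij}$ have probabilities $p_i,q_j\in(0,1)$ and $r_{ij}\in(0,1]$. The copies $x_{ij}$ have probabilities $p_{ij}$.

**Theorem 4.4** (Bipartite DNFs).

*(a) For each $x_i$, let $(p_{ij})_j$ be any assignment balanced at $(r_{ij}q_j)_j$, for example (5). Then $L=\mathbf P[\phi']$ satisfies*
$$L\le\mathbf P[\phi]\le-\ln(1-L).$$
*Hence $L\ge(1-1/e)\,\mathbf P[\phi]$, and the relative error of $L$ is at most $\mathbf P[\phi]/2$.*

*(b) For each $x_i$, let $(p_{ij})_j$ instead be balanced at $(\ell_{ij})_j$, where*
$$\ell_{ij}=\frac{r_{ij}q_j\theta_{ij}}{1-q_j+q_j\theta_{ij}},\qquad\theta_{ij}=\prod_{i'\ne i:\,(i',j)\in E}(1-p_{i'}r_{i'j}).$$
*Then $\mathbf P[\phi']\ge\mathbf P[\phi]$. If some $x_i$ is repeated, this is strictly below the optimal oblivious upper bound for $\phi'$.*

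No choice of parameters in the oblivious rule gives a guarantee of this kind.

**Proposition 4.5** (Separation). *In (6), let $E=[d]\times[d]$, $p_i=q_j=\frac12$ and $r_{ij}=d^{-2}$. Then $\mathbf P[\phi]\ge3/16$. Let $\psi$ be any dissociation of the $x$- and $y$-variables of this DNF, where several occurrences may share a copy. Suppose that the copies $c$ of each variable obey the oblivious rule $\prod_c(1-p_c)\ge\frac12$. If the graph with these copies as vertices and the terms as edges has treewidth at most $t$, then*
$$\mathbf P[\psi]\le\frac{t\ln2}{d}.$$

The expression $\phi'$ in (6) has $t=1$. On this family, its best scaled lower bound tends to 0, whereas Theorem 4.4 gives $L\ge1-e^{-3/16}>0.17$ for every $d$.

## 5. Binary Dissociation Bounds

With two copies, a direct calculation suffices. The first proposition is the step that we iterate to prove Theorem 4.3.

**Proposition 5.1** (Lower Disjunctive Dissociation). *Let $\phi=xA\vee xB\vee C$ with $(A,B,C)$ independent of $x$. Suppose that $\mathbf P[AB\bar C]\le a\,\mathbf P[B\bar C]$ for some $a\in[0,1]$. Then, for every $s\in[0,p]$, the expression $\phi'=x_1A\vee x_2B\vee C$ with*
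$$p_1=s,\qquad p_2=\frac{p-as}{1-as}$$
*satisfies $\mathbf P[\phi']\le\mathbf P[\phi]$. If $A,C$ are monotone and $B$ is a term, the hypothesis holds whenever $a\ge\mathbf P[A\mid B]$.*

*Proof.* By Eq. 1 and the identity $p-p_2=as(1-p_2)$,
$$\begin{aligned}\mathbf P[\phi']-\mathbf P[\phi]&=(s-p)\mathbf P[A\bar B\bar C]+(p_2-p)\mathbf P[B\bar C]+s(1-p_2)\mathbf P[AB\bar C]\\&=(s-p)\mathbf P[A\bar B\bar C]+s(1-p_2)\big(\mathbf P[AB\bar C]-a\mathbf P[B\bar C]\big)\le0.\end{aligned}$$
Conditioning on a term $B$ leaves the other variables independent. Harris's inequality therefore gives $\mathbf P[A\bar C\mid B]\le\mathbf P[A\mid B]\,\mathbf P[\bar C\mid B]$, which proves the last claim. □

**Proposition 5.2** (Upper Conjunctive Dissociation). *Let $\phi=(x\vee A)(x\vee B)C$, where $A,B,C$ are monotone and do not contain $x$. If $A$ and $B$ have disjoint variables, then the compensation $p_1=p$, $p_2=\mathbf P[x\mid x\vee A]$ gives an upper bound.*

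*Proof.* Put $a=\mathbf P[\bar A]$. Conditioning on the variables outside $A$ and applying Harris's inequality gives $\mathbf P[\bar A\bar BC]\le a\mathbf P[\bar BC]$. Apply Prop. 5.1 to $\bar\phi=\bar x\bar A\vee\bar x\bar B\vee\bar C$ with $s=1-p$. Complementing the resulting probabilities gives $p_1=p$ and $p_2=p/(1-(1-p)a)=\mathbf P[x\mid x\vee A]$. □

Note that $C$ may share any number of variables with both $A$ and $B$.

## 6. Illustration

Our first example is the running example of [5]:
$$\phi=r_1s_1t_1\vee r_1s_2x\vee r_2s_3x.$$
The variables $r_1,r_2,s_1,s_2,s_3,t_1,x$ have probabilities $0.5,0.6,0.3,0.4,0.5,0.4,0.8$, and $\mathbf P[\phi]=0.38416$. Dissociating $x$ gives
$$\mathbf P[\phi']=1-(0.94-0.176p_1)(1-0.3p_2).$$
No oblivious lower bound exceeds $0.305$. Lemma 3.3 gives the ceiling $(0.2,0.3)$, and every assignment balanced there yields at least $0.3834$.

Our second example is the 6-cycle, i.e. (6) with three $x$-variables, three $y$-variables, $p_i=q_j=\frac12$ and $r_{ij}=1$. Theorem 4.4 uses ceiling $\frac12$ and floor $\frac13$. If all copies have probability $s$, then
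$$\mathbf P[\phi']=1-\Big(\frac{1+(1-s)^2}2\Big)^3.$$
Figure 2 shows that the gap between the bounds shrinks by a factor of more than seven.

| | $s$ | Probability |
|---|---|---|
| Oblivious upper bound | 0.5000 | 0.7559 |
| Upper bound with floor $\frac13$ | 0.4505 | 0.7241 |
| Exact value $23/32$ | | 0.7188 |
| Lower bound with ceiling $\frac12$ | 0.4189 | 0.7008 |
| Oblivious lower bound | 0.2929 | 0.5781 |

Figure 2: Symmetric bounds for the 6-cycle, all obtained from the same read-once expression.

## Appendix A. Extremal Contexts

Throughout this appendix, $\mathbf q\in(0,1)^n$ and $\mu=\mu_{\mathbf q}$. An *up-set* is a possibly empty family of nonempty subsets of $[n]$ that is closed under taking supersets. An example is $U_S=\{I:I\cap S\ne\emptyset\}$.

**Lemma A.1.** *Let $g$ be a decreasing function on the nonempty subsets of $[n]$. The maximum of $G(U)=\sum_{I\in U}\mu(I)g(I)$ over all up-sets is attained at some $U_S$.*

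*Proof.* Choose a maximizer $U$ whose indicator depends on as few coordinates as possible, and let $S$ be the set of these coordinates. Suppose that $\{i\}\notin U$ for some $i\in S$. Then
$$U^0=\{I:I\setminus\{i\}\in U\},\qquad U^1=\{I:I+i\in U\}$$
are both up-sets, since neither contains $\emptyset$. Both depend only on coordinates in $S\setminus\{i\}$.

Let $\Pi$ consist of the sets $J\not\ni i$ with $J\notin U$ and $J+i\in U$. These sets are nonempty. Writing $\mu'$ for the product measure on $[n]\setminus\{i\}$, we have
$$G(U)-G(U^0)=q_i\sum_{J\in\Pi}\mu'(J)g(J+i),\qquad G(U^1)-G(U)=(1-q_i)\sum_{J\in\Pi}\mu'(J)g(J).$$
The first sum is nonnegative because $U$ is a maximizer. So is the second, because $g(J)\ge g(J+i)$. Thus $U^1$ is a maximizer that depends on fewer coordinates, a contradiction.

Hence $U$ contains $\{i\}$ for all $i\in S$, and so $U\supseteq U_S$. A set disjoint from $S$ agrees with $\emptyset$ on $S$ and is therefore not in $U$. Thus $U=U_S$. □

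For nonempty $S$, let $\alpha_S$ be the $\mu$-average of $H$ over $U_S$, and let $\beta_S$ be its $\mu$-average over the nonempty subsets of $S$. Explicitly,
$$\alpha_S(\mathbf q)=\mathbf P_{\mathbf q}\Big[\bigvee_{i\in[n]}x_iy_i\ \Big|\ Y_S\Big],\qquad\beta_S(\mathbf q)=\frac{1-\prod_{i\in S}(1-p_iq_i)}{1-Q_S(\mathbf q)}.$$
Both formulas extend continuously to all $\mathbf q\in[0,1]^n$ with $Q_S(\mathbf q)<1$. We apply Definition 3.2 to any nonnegative function $\nu$ on the nonempty sets, and we write $|\nu|=\sum_I\nu(I)$.

**Lemma A.2.** *If $\nu$ has floor $\mathbf q$, then $\sum_I\nu(I)H(I)\ge|\nu|\min_S\alpha_S(\mathbf q)$. If $\nu$ has ceiling $\mathbf q$, then $\sum_I\nu(I)H(I)\le|\nu|\max_S\beta_S(\mathbf q)$.*

*Proof.* Put $h=\nu/\mu$ on the nonempty sets. For any constant $c$, the function $g=c-H$ is decreasing, and
$$\sum_I\nu(I)g(I)=\int_0^\infty G(\{h>t\})\,dt.$$

If $\mathbf q$ is a floor, then $h$ is increasing, so each $\{h>t\}$ is an up-set. Take $c=\min_S\alpha_S$. Then $G(U_S)\le0$ for every $S$. By Lemma A.1, the integrand is nonpositive.

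If $\mathbf q$ is a ceiling, then $h$ is decreasing, so each $\{h\le t\}$ is an up-set. Take $c=\max_S\beta_S$. For every $S$,
$$G(U_{[n]})-G(U_S)=\sum_{\emptyset\ne I\subseteq[n]\setminus S}\mu(I)g(I)\ge0.$$
By Lemma A.1, $U_{[n]}$ maximizes $G$. The integrand equals $G(U_{[n]})-G(\{h\le t\})$ and is therefore nonnegative. □

## Appendix B. Proofs of Main Theorems

*Proof of Theorem 4.1 (a).* The left side of (4) is the $\mathbf P_{\boldsymbol\ell}$-probability that $Y_S$ holds and no $x_iy_i$ holds. So (4) says that $\alpha_S(\boldsymbol\ell)\ge p$ whenever $\mathbf P_{\boldsymbol\ell}[Y_S]>0$, and it is vacuous otherwise.

For necessity, consider two contexts under $\mathbf P_{\boldsymbol\ell}$. In the first, $A_0$ is false, $A_k$ is true, and $A_i=y_i$ for $i\ne k$. In the second, $A_0=\bar Y_S$ and $A_i=y_i$ for all $i$. Both have floor $\boldsymbol\ell$, because in each floor inequality either $\nu(I)=0$ or equality holds. The upper bound property is (3) in the first context and (4) in the second.

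For sufficiency, let $\nu$ have floor $\boldsymbol\ell$. Put $J=\{i:\ell_i=0\}$, and let $\boldsymbol\ell^\delta$ be $\boldsymbol\ell$ with the entries in $J$ replaced by $\delta$. For $\varepsilon>0$, the function $\nu_\varepsilon=\nu+\varepsilon\mu_{\boldsymbol\ell^{1/2}}$ is positive and satisfies the floor inequalities for $i\notin J$. It therefore has floor $\boldsymbol\ell^\delta$ for all small $\delta$. Lemma A.2 gives
$$\sum_I\nu_\varepsilon(I)H(I)\ge|\nu_\varepsilon|\min_S\alpha_S(\boldsymbol\ell^\delta).$$

Let $\delta\to0$. If $S\not\subseteq J$, then $\alpha_S(\boldsymbol\ell^\delta)\to\alpha_S(\boldsymbol\ell)\ge p$. If $S\subseteq J$, then given $Y_S$, exactly one $y_k$ with $k\in S$ is true with probability tending to 1. In that case $\alpha_S(\boldsymbol\ell^\delta)$ tends to the average over $k\in S$ of $1-(1-p_k)\prod_{i\ne k}(1-p_i\ell_i)$, which is at least $p$ by (3). Now let $\varepsilon\to0$ and apply Eq. 1. □

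*Proof of Theorem 4.1 (b).* For nonempty $S$, inequality (2) says that $\beta_S(\mathbf u)\le p$.

For necessity, let $A_i=y_i$ under $\mathbf P_{\mathbf u}$ for $i\in S$, and let all other events, including $A_0$, be false. This context has ceiling $\mathbf u$, and its lower bound property is (2).

For sufficiency, let $\mathbf u^\delta$ be $\mathbf u$ with every entry 1 replaced by $1-\delta$. As above, $\nu_\varepsilon=\nu+\varepsilon\mu_{\mathbf u^{1/2}}$ has ceiling $\mathbf u^\delta$ for all small $\delta$. Lemma A.2 gives
$$\sum_I\nu_\varepsilon(I)H(I)\le|\nu_\varepsilon|\max_S\beta_S(\mathbf u^\delta).$$
Let $\delta\to0$, then $\varepsilon\to0$, and apply Eq. 1. □

*Proof of Theorem 4.1 (c).* Put $\rho(S)=-\ln(1-p+pQ_S(\mathbf u))$. Then $\rho(\emptyset)=0$, and for $i\notin S$,
$$\rho(S+i)-\rho(S)=-\ln\Big(1-u_i\,\frac{pQ_S(\mathbf u)}{1-p+pQ_S(\mathbf u)}\Big).$$
This is nonnegative and nonincreasing in $S$. The substitution $w_i=-\ln(1-p_iu_i)$ is increasing in each coordinate, and it maps the solutions of (2) bijectively onto the polymatroid of $\rho$. By the displayed formula, the greedy points correspond to (5). Edmonds's theorem gives the claim. □

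*Proof of Theorem 4.1 (d).* An assignment balanced at $\mathbf u$ is a lower bound by (b). Suppose instead that it is balanced at $\boldsymbol\ell$, and put $T=[n]\setminus S$. The left side of (4) is then at most
$$(1-p+pQ_SQ_T)-Q_S(1-p+pQ_T)=(1-p)(1-Q_S).$$
So (4) holds, and dividing its case $S=\{k\}$ by $\ell_k$ gives (3). The assignment is thus an upper bound.

For $\mathbf q\in\{\boldsymbol\ell,\mathbf u\}$, consider the *product context*, in which $A_0$ is false and $A_i=y_i$ under $\mathbf P_{\mathbf q}$. It belongs to the class. An assignment balanced at $\mathbf q$ gives $\mathbf P[\phi_d']=\mathbf P[\phi_d]$ there, and $\mathbf P[\phi_d']=1-\prod_i(1-p_iq_i)$ is strictly increasing in each $p_i$ at such an assignment. This proves optimality. It also proves the claims about symmetric bounds, once we show that $p_i=\pi(\mathbf q)$ is balanced.

The root $s=\pi(\mathbf q)$ exists and is unique, because $\prod_i(1-sq_i)$ decreases strictly from 1 to $Q_{[n]}$ on $[0,1]$. Since $\beta_{[n]}=p$, it suffices to show that $\beta_S\le\beta_{S+j}$ for $j\notin S$. Write $\beta_S=a/b$ with $a=1-\prod_{i\in S}(1-sq_i)$ and $b=1-Q_S$. If $\mathbf q<\mathbf 1$, put $o_i=q_i/(1-q_i)$. Then
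$$\frac a{1-a}=\prod_{i\in S}\Big(1+\frac{sq_i}{1-sq_i}\Big)-1\le\prod_{i\in S}(1+so_i)-1\le s\Big(\prod_{i\in S}(1+o_i)-1\Big)=\frac{sb}{1-b}.$$
Hence $a(1-b)\le sb(1-a)$. For fixed $s$, this extends by continuity to the case in which some $q_i=1$. It follows that
$$\beta_{S+j}=\frac{a+(1-a)sq_j}{b+(1-b)q_j}\ge\frac ab.\qquad\square$$

*Proof of Theorem 4.1 (e).* For an oblivious bound, $H(I)-p$ has the same weak sign for all nonempty $I$, as deterministic contexts show. Suppose that such a bound is balanced at some $\mathbf q\in(0,1)^n$. In the product context, Eq. 1 then vanishes while every $\nu(I)$ is positive, so $H\equiv p$. This forces $p_1=p_2=p$ and $H(\{1,2\})=2p-p^2>p$, a contradiction.

The claim for lower bounds now follows from (c). For upper bounds, any assignment balanced at $\boldsymbol\ell$ satisfies (3) and (4), as shown in (d). It has $p_i\le p$, so it lies below every oblivious upper bound, and it equals none of them. □

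*Proof of Theorem 4.2.* We have $\bar\phi_c=\bar A_0\vee\bigvee_i\bar x\bar A_i$ and $\bar\phi_c'=\bar A_0\vee\bigvee_i\bar x_i\bar A_i$. Apply Theorem 4.1 to these expressions and take complements. □

*Proof of Theorem 4.3 (a).* Let $A_0$ collect the terms without $x$. Optimality of $(p_i)$ means that $t_n=p$. Define
$$\psi_i=A_0\vee x^{(i)}(A_1\vee\dots\vee A_i)\vee\bigvee_{j>i}x_jA_j,\qquad\mathbf P[x^{(i)}]=t_i,\quad\mathbf P[x_j]=p_j^*.$$
Then $\psi_n$ is $\phi$, and $\psi_1$ is its dissociation with assignment $(p_i^*)$. Harris's inequality, applied conditionally on $A_i$, gives $\mathbf P[A_1\vee\dots\vee A_{i-1}\mid A_i]\le a_i$. So Prop. 5.1 with $(p,s,a)=(t_i,t_{i-1},a_i)$ shows that $\mathbf P[\psi_{i-1}]\le\mathbf P[\psi_i]$. Hence $(p_i^*)$ gives a lower bound.

By irredundancy, $A_j\setminus A_i$ is nonempty for $j\ne i$, and so $a_i<1$. For $i\ge2$ we also have $t_{i-1}>0$. Therefore
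$$1-p_i^*=\frac{1-t_i}{1-a_it_{i-1}}<\frac{1-t_i}{1-t_{i-1}}=1-p_i.$$
With positive probability, the true undissociated variables are exactly those of $A_i$. In that event the dissociation equals $x_i$, again by irredundancy. Its probability is thus strictly increasing in $p_i$. □

*Proof of Theorem 4.3 (b).* Scan the terms in any order. *Keep* a term $T$ if
$$\sum_{T'\text{ kept earlier}}|T\cap T'|\ \mathbf P[T'\setminus T]\le\tfrac12.\tag{7}$$
Copies in the other terms receive probability 0. For a kept term $T$ and a variable $v\in T$ of probability $p_v$, put
$$a_{v,T}=\sum_{T'\text{ kept earlier},\ v\in T'}\mathbf P[T'\setminus T].$$
By (7), $\sum_{v\in T}a_{v,T}\le\frac12$. The copy of $v$ in $T$ receives probability $p_v(1-a_{v,T})/(1-p_va_{v,T})$.

To see that this gives a lower bound, first delete the terms that were not kept. Then process the kept terms from last to first, replacing the variables of each by their copies one at a time. When $v\in T$ is replaced, its other remaining occurrences are in earlier kept terms $T'$. Let $A$ be the disjunction of these $T'\setminus\{v\}$, and let $B$ be the current form of $T$ without $v$. A union bound gives $\mathbf P[A\mid B]\le a_{v,T}$. By Prop. 5.1 with $s=p_v$, the step does not increase the probability.

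Let $m$ be the sum of $\mathbf P[T]$ over the kept terms. After dissociation these terms are independent, and $T$ has probability at least $\mathbf P[T]\prod_{v\in T}(1-a_{v,T})\ge\mathbf P[T]/2$. Hence $\mathbf P[\phi']\ge1-e^{-m/2}$.

Now consider the following function of the original variables:
$$F=\sum_{T'\text{ kept}}\ \sum_{S\subseteq T'}|S|\ \mathbf P[T'\setminus S]\ \mathbf 1[\text{all variables of }S\text{ are true}].$$
Its expectation is $\sum_{T'}|T'|2^{|T'|-1}\mathbf P[T']\le k2^{k-1}m$. If a kept term is true, then $F\ge1$. If another term $T$ is true, then the summands with $S=T\cap T'$ give $F>\frac12$, because (7) failed. Markov's inequality yields $\mathbf P[\phi]\le k2^km$.

Put $K=k2^{k+1}$. Using $1-e^{-z}\ge z/(1+z)$, we conclude that
$$\mathbf P[\phi']\ge1-e^{-\mathbf P[\phi]/K}\ge\frac{\mathbf P[\phi]}{K+1}.\qquad\square$$

*Proof of Theorem 4.4 (a).* Dissociate the $x_i$ one after another. At step $i$, the events $z_{ij}y_j$ have pairwise disjoint variables, and the rest of the expression is monotone. By Lemma 3.3, $(r_{ij}q_j)_j$ is a ceiling. Theorem 4.1 (b) then gives $L\le\mathbf P[\phi]$.

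For the other inequality, apply Theorem 4.1 (c) to each $x_i$. In the coordinates $\mathbf w$, its assignment is the expectation of (5) over some random ordering $\prec_i$ of its neighbors. Choose these orderings independently of each other and of all variables. The function $1-e^{-w}$ is concave, and the denominator in (5) is at most 1. Jensen's inequality therefore gives
$$p_{ij}\ge p_i\ \mathbf E\prod_{j'\prec_ij}(1-r_{ij'}q_{j'}).\tag{8}$$

Let $F_{ij}$ be the event that $x_iz_{ij}$ holds and that no $z_{ij'}y_{j'}$ with $j'\prec_ij$ holds. By (8), $\mathbf P[F_{ij}]\le p_{ij}r_{ij}$. If $\phi$ is true, then so is some $y_jF_{ij}$: choose an $x_i$ that lies in a true term, and take its first true term in the order $\prec_i$.

Fix $j$. The events $F_{ij}$ do not involve $y_j$. Given the other $y$-variables, they are independent across $i$, and their conditional probabilities are decreasing functions of those variables. Repeated use of Harris's inequality gives
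$$\mathbf P\Big[\bigwedge_i\bar F_{ij}\Big]=\mathbf E\prod_i\big(1-\mathbf P[F_{ij}\mid\mathbf y]\big)\ge\prod_i(1-p_{ij}r_{ij}).$$
Put $\lambda_j=q_j\big(1-\prod_i(1-p_{ij}r_{ij})\big)$, so that $1-L=\prod_j(1-\lambda_j)$. A union bound over $j$ yields
$$\mathbf P[\phi]\le\sum_j\lambda_j\le-\sum_j\ln(1-\lambda_j)=-\ln(1-L).$$
The remaining claims follow from $1-e^{-z}\ge\max\{(1-1/e)z,\ z-z^2/2\}$ on $[0,1]$. □

*Proof of Theorem 4.4 (b).* Again dissociate the $x_i$ in turn. We show that $(\ell_{ij})_j$ is a floor at step $i$. Fix $j$ and condition on all $y_{j'}$ and $z_{ij'}$ with $j'\ne j$. The rest of the expression becomes $A_0=C\vee y_jC'$, where $C$ and $C'$ are monotone and contain neither $y_j$ nor $z_{ij}$. Here $C'$ is the disjunction of the terms $x_{i'}z_{i'j}$ with $i'\ne i$, with some $x_{i'}$ already replaced by copies.

These copies have probability at most $p_{i'}$. Harris's inequality gives $\tau:=\mathbf P[\bar C'\mid\bar C]\ge\mathbf P[\bar C']\ge\theta_{ij}$. Hence
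$$\mathbf P[z_{ij}y_j\mid\bar A_0]=\frac{r_{ij}q_j\tau}{1-q_j+q_j\tau}\ge\ell_{ij}.$$
Averaging gives the floor inequalities. By Theorem 4.1 (d) with $\mathbf u=\mathbf 1$, no step decreases the probability.

Finally, all $p_{ij}\le p_i$. By the proof of Theorem 4.1 (e), one of these inequalities is strict if some $x_i$ is repeated. Since $\mathbf P[\phi']$ is strictly increasing in each $p_{ij}$, the bound is strictly better than the oblivious one. □

*Proof of Proposition 4.5.* The probabilities of the $d^2$ terms sum to $\frac14$. Two distinct terms hold together with probability at most $d^{-4}/8$. Bonferroni's inequality gives $\mathbf P[\phi]\ge\frac14-\frac1{16}$.

Every copy has probability at most $\frac12$, and the copies of one variable satisfy $\sum_cp_c\le-\sum_c\ln(1-p_c)\le\ln2$. Every subgraph of a graph of treewidth at most $t$ has a vertex of degree at most $t$. By removing such vertices in turn, we can charge each term to one of its two copies so that no copy is charged more than $t$ times. A term charged to $c$ has probability at most $p_c/(2d^2)$. Summing over the copies of all $2d$ variables gives
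$$\mathbf P[\psi]\le 2d\cdot\frac{t\ln2}{2d^2}=\frac{t\ln2}d.\qquad\square$$

## Appendix C. Nomenclature

| | |
|---|---|
| $p$, $p_i$ | probabilities of a variable and of its copies ($p_i$, $p_{ij}$ in Theorem 4.4) |
| $A_0,\dots,A_n$ | context of the dissociated variable |
| $\nu(I)$ | probability that $A_0$ fails and exactly the $A_i$ with $i\in I$ hold |
| $H(I)$ | probability that some copy $x_i$ with $i\in I$ is true |
| $\boldsymbol\ell$, $\mathbf u$ | floor and ceiling |
| $\mu_{\mathbf q}$, $Q_S(\mathbf q)$ | product measure, and its probability of avoiding $S$ |
| $\pi(\mathbf q)$ | common probability of the symmetric assignment balanced at $\mathbf q$ |
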